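# When Can Context Replace the In-Weights Component? Sharp Thresholds on the Hidden Factor Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In the synthetic task of Fu et al. (2023), an image has $k$ factors with $q$ values each, and one hidden factor generates the labels of a sequence. Their experiments suggest that in-context learning requires weights that already know how to read the factors. We ask whether the context can supply this knowledge instead. Our tokens encode the factors perfectly, but in an orthonormal basis unknown to the learner. Let $q\to\infty$ with $k/q\to\mu$, and let $h(\mu)$ be the entropy of a Poisson variable of mean $\mu$. We prove that the optimal accuracy jumps from 0 to 1 at context length

$$\min\Big\{\frac1{h'(\mu)},\ \frac{2\mu}{h(\mu)}\Big\}\,q\log q .$$

The first term belongs to a vote between the query and the labelled tokens. At the second, the unlabelled tokens begin to determine almost all the information in all the factors. The terms cross at a single ratio $\mu_*\approx0.674$. Below it, in-context learning emerges before the factors can be recovered. Above it, the two emerge together. The main step is an asymptotic formula for the entropy of the Gram matrix of the context.

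## 1 Introduction

A Transformer can draw on information in its weights and on information in its context (Chan et al., 2022). Fu et al. (2023) separate the two with a task built on images with discrete factors. The *in-weights component* recognizes the factor values of an image. The *in-context component* finds the factor that the current labels describe. From their experiments they conclude that a good in-weights component is necessary for strong in-context learning.

Their mathematical construction uses the weights in two ways. It assumes a *perfect* representation, meaning that for each factor $e$ some matrix $\mathbf W_e$ extracts its value. It then writes these matrices into the attention heads. The second use raises a question: *if the representation is perfect but the weights do not know the matrices $\mathbf W_e$, how much context replaces them, and must the model recover the factors along the way?*

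Such a model can see how many factors two images share, but not which ones. **We show that whether it can predict before it can recover the factors depends on the ratio of the number of factors to the number of values.**

### 1.1 Main conclusions

We take these two numbers to be comparable, as in the original dataset, which has six factors with between 4 and 15 values.

(i) Context can replace the matrices $\mathbf W_e$. The required length grows from order $q$ to order $q\log q$.

(ii) If $k/q$ is below $\mu_*$, there is a range of context lengths where prediction is almost perfect, although typical classes of the other factors cannot be even partly located.

(iii) If $k/q$ is above $\mu_*$, no model predicts before the factors become recoverable. Comparing the query with each labelled token is then strictly suboptimal.

### 1.2 Contributions

- We compute the information that an unlabelled context carries about the factors, with its leading constant.
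- We find the threshold for prediction at every positive proportion of labelled tokens.
- We give an entropy method for recovering a random system of cliques from its edge multiplicities, in a dense regime where false cliques far outnumber true ones.

## 2 Problem Design

This section describes the data, the learner and the quantities we measure. Logarithms are natural, and $\ell=\log q$.

### 2.1 Data construction

A context of $n$ images is a table $X\in[q]^{n\times k}$ with independent uniform entries. Fu et al. write $n_e$ and $n_v$ for $k$ and $q$. Image $i$ is presented as the token

$$z_i=\sum_{e=1}^k u_{e,X_{ie}},$$

where $(u_{e,v})$ is an orthonormal basis of $\mathbb R^{kq}$. This representation is perfect in their sense, with $\mathbf W_e=(u_{e,1},\dots,u_{e,q})$.

The labels are $y_i=\pi(X_{ie})$ for a hidden factor $e$ and a permutation $\pi$. The permutation is fixed in the setting $D_{\rm fix}$ and random in the setting $D_{\rm rnd}$. We call the $kq$ sets $B_{e,v}=\{i:X_{ie}=v\}$ the **classes**.

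### 2.2 Model

The basis is Haar-random and unknown. The learner may be any function of the tokens and labels, so our lower bounds cover every architecture. The Gram matrix of the tokens is

$$G_{ij}=\langle z_i,z_j\rangle=\#\{e:X_{ie}=X_{je}\}.$$

Two tuples with the same Gram matrix differ by an orthogonal map. The tokens are therefore independent of $X$ given $G$, and we may assume that the learner sees only $G$ and the labels. Equivalently, the basis is fixed and the learner is rotation invariant.

Permuting factors or renaming values leaves $G$ unchanged. Thus $D_{\rm fix}$ and $D_{\rm rnd}$ give the same problem, and we take $y_i=X_{i1}$.

For comparison, suppose the basis is known and $\lambda q$ tokens are labelled. Two disjoint same-label pairs eliminate all wrong factors with probability at least $1-k/q^2$. Copying a label then has accuracy $1-e^{-\lambda}-o(1)$.

### 2.3 Exploration framework

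The learner sees $n$ tokens and the first $L<n$ labels. Let $\mathrm{Acc}$ be its best probability of predicting $y_{L+1}$. Throughout,

$$q\to\infty,\qquad \frac kq\to\mu>0,\qquad \frac n{q\ell}\to c>0,\qquad \frac L{q\ell}\to a\in(0,c].$$

A typical class has about $c\ell$ members.

**In-context learning** is the case $n=L+1$, so $a=c$.

**The factor probe** takes the place of the in-weights probe. It succeeds at $c$ if $\mathrm{Acc}\to1$ for every $a>0$. Since factors are interchangeable, any factor can then be read from the context once it is revealed on an arbitrarily small fraction of the images.

### 2.4 Comparison with other work

Recovering $X$ from $G$ is a discrete matrix factorization problem. Table 1 lists the closest results we know.

Table 1: Recovery of discrete structure from an $n\times n$ Gram matrix.

| Work | Hidden components | Result |
|---|---|---|
| Kueng & Tropp (2019) | $O(\sqrt n)$ binary vectors | Sufficient condition, efficient algorithm |
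| Barbier et al. (2024) | $\Theta(n)$ dense vectors, with noise | Transition predicted by numerics and mean-field theory |
| Bresler et al. (2024; 2025) | Random sets of fixed size | Threshold exponents |
| This paper | $\Theta(n^2/\log^2n)$ sets of size $\Theta(\log n)$ | Threshold with its leading constant |

**Comparison with Bresler et al.** They reconstruct a random hypergraph from its projection to a graph, and they prove an all-or-nothing transition. At their thresholds the graph is sparse. In our problem a constant fraction of pairs share a class. Just below our threshold, a class still has conditional entropy of order $\log^2 n$, so recovery must use the way all the classes fit together.

**Comparison with bounds for rotation-invariant learners.** Ng (2004) and Warmuth et al. (2021) give problems on which these learners need a sample size linear in the dimension. Our dimension is $kq$, and the answer is of order $\sqrt{kq}\,\log(kq)$.

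## 3 Results

Section 3.1 treats the unlabelled context and Section 3.2 treats prediction. Section 3.3 compares their thresholds.

**Definition 3.1.** Let $N_\mu$ be Poisson with mean $\mu$ and entropy $h(\mu)$. Put

$$c_{\rm vote}=\frac1{h'(\mu)},\qquad c_{\rm rec}=\frac{2\mu}{h(\mu)}.$$

The function $h$ is strictly concave with $h(0)=0$ (Appendix A), so $c_{\rm rec}<2c_{\rm vote}$.

### 3.1 What does the context reveal about the factors?

**Key points** The entries of $G$ carry as much entropy as independent variables, until they exhaust the entropy of $X$.

**Proposition 3.2.** *For all $c,\mu>0$,*

$$\frac{H(G)}{(q\ell)^2}\longrightarrow\min\Big\{c\mu,\ \frac{c^2h(\mu)}2\Big\}.$$

*In particular, $H(X\mid G)=o(H(X))$ if and only if $c\ge c_{\rm rec}$.*

**Proof sketch** Both terms are immediate upper bounds. For the lower bound, we split each class into a *core*, which is cheap to describe given $G$, and a remainder that is spread out under the posterior. Large cores make $H(G)$ grow quickly when a factor is added. Large remainders make it grow quickly when an image is added. Along the curve $c=c_{\rm rec}(\mu)$ these effects balance exactly, so we never need to know the size of the cores. Appendix C has the proof.

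### 3.2 When does in-context learning succeed?

**Key points** The learner can use the labelled classes alone, or it can recover all factors jointly. No other strategy lowers the threshold.

**Proposition 3.3.**

1. *If $c>c_{\rm rec}$ or $a+c>2c_{\rm vote}$, then $\mathrm{Acc}\to1$.*
2. *If $c<c_{\rm rec}$ and $a+c<2c_{\rm vote}$, then $\mathrm{Acc}\to0$.*

*Hence the threshold for in-context learning is $\min\{c_{\rm vote},c_{\rm rec}\}$, and the threshold for the factor probe is $c_{\rm rec}$.*

**Proof sketch** Let each labelled token $i$ vote for its label with weight $\log(qG_{i,L+1}/k)$. This narrows the answer to about $q^{1-ah'(\mu)}$ labels. Unlabelled tokens can help either by completing the labelled classes or through Proposition 3.2. That proposition also gives the total information that $G$ holds about one factor. Below $c_{\rm rec}$, voting and completion already account for all of it. Appendix D has the proof.

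### 3.3 Is recovering the factors necessary?

**Key points** The order of the two thresholds changes exactly once.

**Proposition 3.4.**

1. *The equation $h(\mu)=2\mu h'(\mu)$ has a unique positive root $\mu_*$. We have $c_{\rm vote}<c_{\rm rec}$ for $\mu<\mu_*$ and $c_{\rm vote}>c_{\rm rec}$ for $\mu>\mu_*$.*
2. *Let $c<c_{\rm rec}$. Suppose a learner uses the tokens and all $n$ labels to list $e^{o(\ell^2)}$ sets, each of $O(\ell)$ images. For a uniformly random class $B$, the largest intersection of $B$ with a listed set has expectation $o(\ell)$.*
3. *Let $a<c_{\rm vote}$. Every predictor that uses only $(y_i,G_{i,L+1})_{i\le L}$ has accuracy tending to 0.*

Numerically, $\mu_*\approx0.674$. This gives two regimes.

- **With few factors per value, in-context learning comes first.** At $\mu=1/4$ we have $c_{\rm vote}\approx0.64$ and $c_{\rm rec}\approx0.81$. Between these lengths prediction is almost perfect, while part 2 rules out even partial recovery of a typical class.
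- **With many factors per value, prediction waits for recovery.** At $\mu=1$ we have $c_{\rm rec}\approx1.53$ and $c_{\rm vote}\approx1.74$. Between these lengths a successful model must compare context tokens with one another, by part 3.

## 4 Limitation

The results are asymptotic and assume orthonormal factor encodings. They describe optimal predictors and say nothing about training. Our factor probe may be any function of the context, whereas the probes of Fu et al. are linear.

Voting is efficient, but our other predictors use exhaustive search. We do not know whether polynomial time suffices when $c_{\rm rec}<c<c_{\rm vote}$. Finally, recovery here means that the residual entropy is a vanishing fraction of $H(X)$ and that the factor probe succeeds. We do not prove exact recovery of $X$ up to symmetry.

## 5 Conclusion

On the hidden factor task, context can replace knowledge of the factor directions at the price of a logarithmic factor in its length. Recovery of the factors is a precondition for prediction when the ratio of factors to values exceeds $\mu_*$. Below that ratio, a simple vote succeeds earlier.

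## A Poisson entropy detail

Differentiating $h(\mu)=\mu-\mu\log\mu+\mathbb E\log N_\mu!$ gives

$$h'(\mu)=\mathbb E\log\frac{1+N_\mu}\mu,\qquad h''(\mu)=\mathbb E\log\frac{N_\mu+2}{N_\mu+1}-\frac1\mu .$$

Also $\mu h'(\mu)=\mathbb E[N_\mu\log(N_\mu/\mu)]$. Jensen's inequality, applied to the two formulas for $h'$, gives $0\le h'(\mu)\le1/\mu$.

Let $w(z)=1-\int_0^1(1-z)^t\,dt$ for $0\le z<1$, and $w(z)=1$ for $z\ge1$. Since $\log\frac{j+2}{j+1}=\int_0^1\!\int_0^1(1-z)^{j+t}\,dz\,dt$,

$$h''(\mu)=-\int_0^\infty w(z)e^{-\mu z}\,dz<0 .$$

So $h$ is strictly concave and increasing, and $c_{\rm rec}$ increases with $\mu$.

**Proof of Proposition 3.4, part 1.** Integrating twice, with $h'(\infty)=h(0)=0$, gives

$$2h'(\mu)-\frac{h(\mu)}\mu=\int_0^\infty\kappa(z)e^{-\mu z}\,dz,\qquad \kappa(z)=\frac{2w(z)}z-\int_z^\infty\frac{w(t)}{t^2}\,dt .$$

On $[0,1]$ the function $w$ is convex, and $w(z)\sim z/2$ at 0. Thus $\kappa$ increases from $-\infty$ on $(0,1]$. It equals $1/z$ afterwards, so it changes sign once, at some $z_0$.

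It follows that $\int\kappa(z)e^{-\mu(z-z_0)}dz$ is strictly decreasing in $\mu$. It is positive for small $\mu$ because $\int_1^\infty dz/z$ diverges. It is negative for large $\mu$ because $2\mu h'\le2$ while $h\to\infty$. ∎

## B Other related work

**Gram matrices and cliques.** Luh (2026) extends the range of the Kueng–Tropp criterion for random components. Chen et al. (2022) give efficient sparse factorization when rows outnumber components, which is opposite to our regime. Brennan et al. (2020) compare random intersection matrices with Poisson matrices in total variation. Acan & Kahn (2019) study packings of logarithmic cliques in random graphs, and Linial & Luria (2013) bound numbers of designs by entropy.

**Sources of the tools.** The cores come from the density-restoring partition of Göös et al. (2017); see also Kupavskii & Zakharov (2024). Reducing correlations by revealing a few variables follows Montanari (2008) and Raghavendra & Tan (2012). Lemma C.4 is a standard random coding argument, like that of Joseph & Barron (2012). The converse in Appendix D follows the area arguments of Méasson et al. (2008) and Reeves et al. (2019).

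## C Proof of Proposition 3.2

Write $m=n/q\sim c\ell$, $h=h(\mu)$, $h'=h'(\mu)$ and $F(n,k)=H(G)$. Let $x\in[q]^k$ be a fresh uniform row, and put

$$B_e=B_{e,x_e},\qquad g=\sum_{e=1}^k\mathbf 1_{B_e}.$$

Thus $g$ is the next row of the Gram matrix. "With high probability" means with probability $1-o(1)$. We use six standard facts.

**(F1)** $F(n+1,k)-F(n,k)=H(g\mid G)$. For a set $E$ of $w$ columns, $F(n,k)-F(n,k-w)=I(X_E;G)$. By data processing, $F$ is concave in $k$.

**(F2)** By Han's inequality and row symmetry, $H(g\mid G)/n$ and $H(X\mid G)/n$ are nonincreasing in $n$. Hence so is $F(n,k)/\binom n2$.

**(F3)** A sum of independent nonnegative variables $\xi_i$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\mathbb E\xi_i^2))$.

**(F4)** A random vector in $\mathbb Z^r$ with expected 1-norm $o(r)$ has entropy $o(r)$. A sum of at most $k$ independent Bernoulli variables, with parameters at most $1/q$ and total mean $\lambda$, couples to $N_\lambda$ with mean absolute difference $O(1/q)$. Its entropy is therefore $h(\lambda)+o(1)$.

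**(F5)** (Marton, 1986.) If $\sum_eH(Y_e)-H(Y_1,\dots,Y_k)=\tau$, then $(Y_e)$ couples to an independent tuple with the same marginals so that at most $\sqrt{k\tau/2}$ coordinates differ in expectation.

**(F6)** (Donsker–Varadhan.) If $\Gamma\ge0$ and $\mathbb E\,\Gamma(s,V)\le1$ for every fixed $s$, then $I(S;V)\ge\mathbb E\log\Gamma(S,V)$.

### C.1 Adding a factor

Define the nonincreasing function $\Phi(s)=(c-s)_+\,\big(1-(c+s)h'/2\big)_+$.

**Lemma C.1.** *Assume $ch'<2$. Let $B$ be a class whose index is independent of $X$. Uniformly over all random subsets $C\subseteq B$, which may depend on $X$,*

$$H(B\mid G,C)\le\ell^2\,\mathbb E\,\Phi(|C|/\ell)+o(\ell^2).$$

*Proof.* Fix $0<\varepsilon<c/2$, and consider sets $S\subseteq[n]$ with $\big||S|-c\ell\big|\le\varepsilon\ell$. There are at most $e^{(c+\varepsilon+o(1))\ell^2}$ of them.

A *pattern* on $S$ is a multiset $\mathcal T$ of subsets of $S$, each of size at least 3. Its *excess* is $d(\mathcal T)=\sum_{T\in\mathcal T}(|T|-2)$. Let $U=U(\mathcal T)$ be the set of pairs in $S$ contained in no member of $\mathcal T$. A pattern of excess at most $4m$ lists at most $12m$ points, so there are $e^{O(m\log m)}=e^{o(\ell^2)}$ such patterns.

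The *true pattern* of $S$ consists of its intersections of size at least 3 with the classes. Call $S$ *plausible* if every pattern of excess at most $2m$ satisfies

$$\sum_{\{i,j\}\in U}\log(G_{ij}/\mu)\ge h'|U|-\varepsilon\ell^2 .$$

Plausibility depends only on $G$.

*Step 1: $B$ is plausible with high probability.* Its size is in range with high probability. Condition on its column. In any other column, a given pair of $B$ agrees with probability $1/q$, and two or more pairs agree with probability $O(m^4/q^2)$. So the variables $G_{ij}-1$, for pairs in $B$, are within total variation $O(m^4/q)$ of independent Poisson variables of mean $(k-1)/q$.

In that model, apply (F3) to the variables $\log G_{ij}$ and use the formula for $h'$. Each pattern fails with probability $e^{-\Omega(\ell^2)}$. A union bound finishes this step.

*Step 2: the probability for a fixed set.* Fix $S$ and a pattern $\mathcal T$ of excess $d\le4m$. We claim that

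$$\mathbb E\Big[\mathbf 1\{\mathcal T\text{ is the true pattern}\}\prod_{\{i,j\}\in U}G_{ij}\Big]\le(k/q)^{|\mathcal T|+|U|}q^{-d}. \tag{1}$$

Expand the product by choosing a factor for each pair in $U$, and choose a factor for each member of $\mathcal T$. There are at most $k^{|\mathcal T|+|U|}$ choices. On the event in (1), these sets are the intersections of $S$ with distinct classes. Thus only choices that give disjoint sets to each factor need be counted. For such a choice, every set is constant in its factor with probability $q^{-|U|-\sum(|T|-1)}$. This proves (1).

The same count shows that the true pattern contains $\mathcal T$ with probability at most $(k/q)^{|\mathcal T|}q^{-d}$. A pattern of excess above $2m$ contains one of excess in $(2m,4m]$. Since $2c>c+\varepsilon$, with high probability no $S$ has true excess above $2m$.

For $d\le2m$, Markov's inequality and (1) give

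$$\Pr(S\text{ is plausible with true pattern }\mathcal T)\le\exp\big(-d\ell-h'|U|+(\varepsilon+o(1))\ell^2\big).$$

*Step 3: counting.* Suppose $\mathcal T$ has a distinguished member of size $s\ell$, and its other members have total excess $d'\ell$. We also allow no distinguished member, with $s=0$. Since $\binom t2\le(t-2)(t+3)/2$ for $t\ge3$,

$$|U|/\ell^2\ge(c^2-s^2-cd')/2-O(\varepsilon).$$

The logarithm of the expected number of plausible sets of this kind, divided by $\ell^2$, is therefore at most

$$c-s-d'-\frac{h'}2(c^2-s^2-cd')+O(\varepsilon)\le\Phi(s)+O(\varepsilon).$$

The last step uses $ch'<2$. By Markov's inequality, with high probability the following holds for all integers $t\le2m$. At most $\exp(\ell^2(\Phi(t/\ell)+O(\varepsilon)))$ plausible sets share $t$ or more points with some class.

When this holds and $B$ is plausible, encode $B$ by its index among the plausible supersets of $C$. All of them share at least $|C|$ points with $B$. Otherwise list the points of $B$, which costs $o(\ell^2)$ in expectation by Cauchy–Schwarz. Let $\varepsilon\to0$. ∎

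**Lemma C.2.** *Assume $ch'<2$. Let $\mathcal P$ be side information with $H(\mathcal P)=o(q^2\ell^2)$ and with $(X,\mathcal P)$ independent of $x$. Let $C_e\subseteq B_e$ satisfy $\max_eH(C_e\mid G,\mathcal P)=o(\ell^2)$, and put*

$$\beta=\frac1{km}\sum_e\mathbb E|B_e\setminus C_e|\in[0,1].$$

*Then for $w\le k$,*

$$F(n,k)-F(n,k-w)\ge wn\ell\,\big(1-\beta(1-ch'/2)\big)-o(q^2\ell^2).$$

*Proof.* Column $X_e$ is determined by its $q$ classes, so

$$H(X_e\mid G,\mathcal P)\le qH(B_e\mid G,\mathcal P)\le qH(C_e\mid G,\mathcal P)+qH(B_e\mid G,C_e).$$

We have $\Phi(s)\le(1-ch'/2)(c-s)_+$ and $\mathbb E\big||B_e|-c\ell\big|=o(\ell)$. By Lemma C.1, the right side is at most $q\ell(1-ch'/2)\,\mathbb E|B_e\setminus C_e|+o(q\ell^2)$. For a set $E$ of $w$ columns,

$$I(X_E;G)\ge wn\ell-\sum_{e\in E}H(X_e\mid G,\mathcal P)-H(\mathcal P).$$

Average over $E$ and use (F1). ∎

### C.2 Adding an image

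The next lemma concerns arbitrary independent sets. We will apply it to posterior laws.

**Lemma C.3.** *Let $\tilde B_1,\dots,\tilde B_k\subseteq[n]$ be independent, with $\Pr(i\in\tilde B_e)=1/q$ for all $i,e$. There are cores $C_e\subseteq\tilde B_e$, each a function of $\tilde B_e$, with $H(C_e)=O(\ell\log\ell)$ and the following property. If*

$$\sum_e\Pr(i,j\in\tilde B_e)\le\ell^2/q\quad\text{for all }i\ne j, \tag{2}$$

*then $\tilde g=\sum_e\mathbf 1_{\tilde B_e}$ satisfies, for every $A\subseteq[n]$,*

$$H(\tilde g\mid\tilde g_A)\ge\frac h\mu\sum_e\mathbb E|\tilde B_e\setminus(C_e\cup A)|-o(n).$$

*The error terms are uniform over the laws of the sets.*

*Proof.* *Step 1: the cores.* Put $K=\ell^{15}$ and fix $e$. Let $\mathcal R$ initially be the support of $\tilde B_e$. Choose an inclusion-maximal set $C$ with

$$\Pr(C\subseteq\tilde B_e\mid\tilde B_e\in\mathcal R)\ge K^{-|C|}.$$

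One exists because the empty set qualifies. The members of $\mathcal R$ containing $C$ form the next part, and their core is $C$. Remove them from $\mathcal R$ and repeat.

Let $J_e$ be the index of the part containing $\tilde B_e$, and put $D_e=\tilde B_e\setminus C_e$. By maximality,

$$\Pr(T\subseteq D_e\mid J_e)\le K^{-|T|}\quad\text{for every }T. \tag{3}$$

A part $j$ with core $C$ has probability at least $K^{-|C|}\Pr(J_e\ge j)$. Hence

$$H(C_e)\le H(J_e)\le\mathbb E|C_e|\log K+\int_0^1\log(1/t)\,dt\le m\log K+1 .$$

*Step 2: the entropy of the remainders.* Put $V^e=\sum_{e'\le e}\mathbf 1_{D_{e'}}$, $\lambda^e_i=\mathbb EV^e_i$ and $\mathbf J=(J_1,\dots,J_k)$. Independence gives

$$H(V^k\mid\mathbf J)=\sum_eI(D_e;V^e\mid\mathbf J)\ge\sum_eI(D_e;V^e\mid J_e). \tag{4}$$

Fix $e$ and the value of $J_e$, and let $\Lambda(T)=\sum_{e'\le e}\Pr(T\subseteq D_{e'}\mid J_e)$. By (3), $\Lambda(\{i\})\le r_i:=\lambda_i^{e-1}+1/\ell$. For $|T|\ge2$ and large $q$, (2) and (3) give

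$$\Lambda(T)\le\min\{\ell^2/q,\ kK^{-|T|}\}+K^{-|T|}\le K^{-|T|/3}=\ell^{-5|T|}.$$

Here we used $\min\{s,t\}\le s^{2/3}t^{1/3}$ and $(\ell^2/q)^{2/3}k^{1/3}\to0$.

For a fixed set $S$, expand $\prod_{i\in S}V^e_i$ and group points supplied by the same $D_{e'}$. Summing over partitions $\Pi$ of $S$,

$$\mathbb E\Big[\prod_{i\in S}\frac{V_i^e}{r_i}\,\Big|\,J_e\Big]\le\sum_\Pi\prod_{T\in\Pi}\frac{\Lambda(T)}{\prod_{i\in T}r_i}\le\sum_{R\subseteq S}\big(|S|\ell^{-4}\big)^{|R|}\le e^{|S|^2/\ell^4}.$$

In the middle step, $R$ is the union of the non-singleton parts. It has at most $|S|^{|R|}$ partitions.

Apply (F6) with $\Gamma(S,V)=e^{-|S|^2/\ell^4}\prod_{i\in S}V_i/r_i$. This gives

$$I(D_e;V^e\mid J_e)\ge\sum_i(\lambda_i^e-\lambda_i^{e-1})\,\mathbb E\log\frac{1+V_i^{e-1}}{\lambda_i^{e-1}+1/\ell}-\frac{\mathbb E|D_e|^2}{\ell^4}.$$

Now sum over $e$. By (2), the last terms total at most $\ell^{-4}(km+n^2\ell^2/q)=O(q)=o(n)$. By (F4), the terms of coordinate $i$ are, up to $o(1)$, a Riemann sum of mesh at most $1/q$ for

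$$\int_0^{\lambda_i^k}\mathbb E\log\frac{1+N_t}{t+1/\ell}\,dt=h(\lambda_i^k)-o(1).$$

The integrand is $O(\ell)$-Lipschitz and $\lambda_i^k\le k/q$, so the errors are uniform. Thus (4) gives $H(V^k\mid\mathbf J)\ge\sum_ih(\lambda_i^k)-o(n)$.

*Step 3: conditioning on $A$.* By (F4), $H(V^k_A)\le\sum_{i\in A}h(\lambda_i^k)+o(n)$. Since $\mathbf J$ determines the cores,

$$H(\tilde g\mid\tilde g_A)\ge H(V^k\mid V^k_A,\mathbf J)\ge\sum_{i\notin A}h(\lambda_i^k)-o(n).$$

Concavity gives $h(\lambda)\ge\lambda h/\mu-o(1)$ for $0\le\lambda\le k/q$, which completes the proof. ∎

**Lemma C.4.** *Assume $\mu<ch$, and let $A\subseteq[n]$ have size $\lfloor k\ell/h\rfloor$. Then $H(g_A\mid X)=k\ell-o(n)$.*

*Proof.* It suffices to show that $H(x\mid g_A,X)=o(n)$. For $E\subseteq[k]$, let $g^E$ be the restriction of $\sum_{e\in E}\mathbf 1_{B_e}$ to $A$. Its law $Q_E$ is a product of $\mathrm{Bin}(|E|,1/q)$ laws. By (F4) and concavity, its entropy is at least $|E|\ell-o(n)$.

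Fix $\varepsilon>0$. The negative log-probabilities of these binomial variables have uniformly bounded second moments. By (F3) and a union bound over $2^k=e^{o(n)}$ sets, with high probability

$$Q_E(g^E)\le q^{-|E|}e^{\varepsilon n}\ \text{ for all }E,\qquad\|g\|_1=O(n).$$

Condition on $x$ and on sets $B_1,\dots,B_k$ with these properties. Let $x'$ differ from $x$ exactly on $E$. Its corresponding counts are independent over $i\in A$, with laws $\mathrm{Bin}(|E|-g_i^E,1/(q-1))$. Comparing the binomial formulas gives

$$\Pr\Big(\mathrm{Bin}\big(|E|-j,\tfrac1{q-1}\big)=j\Big)\le e^{2j/(q-2)}\Pr\Big(\mathrm{Bin}\big(|E|,\tfrac1q\big)=j\Big).$$

So $x'$ produces the same $g_A$ with probability at most $q^{-|E|}e^{\varepsilon n+o(n)}$. Sum over $x'$ and apply Markov's inequality. With high probability at most $e^{2\varepsilon n}$ rows produce $g_A$. Since $H(x)=O(n)$, the claim follows. ∎

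### C.3 Combining the two bounds

By (F1), the increments of $F$ are $O(n)$ in $n$ and at most $n\ell$ in $k$. Hence every subsequence of the functions

$$(c,\mu)\mapsto F(\lfloor cq\ell\rfloor,\lfloor\mu q\rfloor)/(q\ell)^2$$

has a further subsequence converging locally uniformly to a locally Lipschitz function $f$. It suffices to identify every such $f$. Put $f_1=c\mu$ and $f_0=c^2h(\mu)/2$. The bounds $H(G)\le H(X)$ and $H(G)\le\sum_{i<j}H(G_{ij})$ give $f\le\min\{f_0,f_1\}$.

**Lemma C.5.** *Suppose $f$ is differentiable at $(c,\mu)$, where $\mu<ch$ and $ch'<2$. Then for some $\beta\in[0,1]$, in both coordinates,*

$$\nabla f\ge(1-\beta)\nabla f_1+\beta\nabla f_0 .$$

*Proof.* *Step 1: making the posterior nearly a product.* Let $\mathcal P_s$ consist of $s$ copies of $(B_1,\dots,B_k)$, formed from the same $X$ and independent fresh rows. Put $\mathcal G_s=(G,\mathcal P_s)$.

Given $X$, the sets $B_e$ are independent. So in $I(B_e;B_{<e}\mid\mathcal G_s)$ we may replace $B_{<e}$ by the corresponding sets of copy $s+1$. Therefore

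$$I(B_e;B_{<e}\mid\mathcal G_s)\le H(B_e\mid\mathcal G_s)-H(B_e\mid\mathcal G_{s+1}).$$

The right side telescopes in $s$, and $H(B_e)=O(\ell^2)$. Thus some $s\le\sqrt q$ has $\sum_eI(B_e;B_{<e}\mid\mathcal G_s)=O(\sqrt q\,\ell^2)$. Fix it and drop the subscript. Note that $H(\mathcal P)=O(q^{3/2}\ell^2)$.

Given $\mathcal G$, use (F5) to couple $(B_e)$ to independent sets $(\tilde B_e)$ with the same marginals. On average $O(q^{3/4}\ell)$ sets differ. Cauchy–Schwarz gives $\mathbb E\|g-\tilde g\|_1=O(q^{7/8}\ell^{3/2})=o(n)$. By (F4), for every $A$,

$$\big|H(g\mid g_A,\mathcal G)-H(\tilde g\mid\tilde g_A,\mathcal G)\big|\le2H(g-\tilde g)=o(n).$$

*Step 2: the derivative in $\mu$.* Since $x$ is independent of $(X,\mathcal P)$,

$$\Pr(i\in B_e\mid\mathcal G)=1/q,\qquad\sum_e\Pr(i,j\in B_e\mid\mathcal G)=G_{ij}/q.$$

For each value of $\mathcal G$, take the core maps of Lemma C.3 and apply them to the sets $B_e$. Define $\beta$ as in Lemma C.2, and pass to a subsequence on which it converges. Lemma C.2 with $w=\lfloor\varepsilon q\rfloor$, followed by $\varepsilon\to0$, gives

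$$\partial_\mu f\ge(1-\beta)c+\beta c^2h'/2 .$$

*Step 3: the derivative in $c$.* With high probability $\max_{i\ne j}G_{ij}\le\ell^2$, so (2) holds given $\mathcal G$. The exceptional event costs $o(n)$ in the bound of Lemma C.3. Average

$$H(g\mid G)\ge H(g_A\mid X)+H(g\mid g_A,\mathcal G)$$

over all $A$ of size $\lfloor k\ell/h\rfloor$. Lemmas C.3 and C.4 give

$$H(g\mid G)\ge k\ell+\beta(n-|A|)h-o(n)=q\ell\big((1-\beta)\mu+\beta ch-o(1)\big).$$

By (F2), each of the preceding $\varepsilon n$ row increments of $F$ is at least $(1-\varepsilon)H(g\mid G)$. Summing them and letting $\varepsilon\to0$ gives $\partial_cf\ge(1-\beta)\mu+\beta ch$. ∎

**Proof of Proposition 3.2.** For $t\in(1/2,1)$, consider the curve $\mu\mapsto(t\,c_{\rm rec}(\mu),\mu)$. It increases in both coordinates, and it satisfies $\mu<ch$ and $ch'<2$. By the theorems of Rademacher and Fubini, for almost every $t$ the function $f$ is differentiable at almost every point of the curve.

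On the curve $f_0=tf_1$, so $f_1$ grows at least as fast as $f_0$. By Lemma C.5, so does $f$, whatever the value of $\beta$. Since $f\ge0$ and $f_0\to0$ as $\mu\to0$, integration gives $f\ge f_0$ on the curve. By continuity, $f=f_0=f_1$ at $c=c_{\rm rec}$.

Now use (F2). Monotonicity of $F/\binom n2$ gives $f=f_0$ for $c<c_{\rm rec}$. Monotonicity of $H(X\mid G)/n$ gives $f=f_1$ for $c>c_{\rm rec}$. ∎

## D Proofs of Propositions 3.3 and 3.4

Let $y$ be the whole first column of $X$. Concavity of $F$ in $k$ lets us differentiate the limit in Proposition 3.2:

$$\frac{I(y;G)}{q\ell^2}\longrightarrow\begin{cases}c^2h'/2,&c<c_{\rm rec},\\ c,&c>c_{\rm rec}.\end{cases} \tag{5}$$

Put $\eta_i=H(y_i\mid G,y_{<i})$. These numbers sum to $H(y\mid G)$, and by row symmetry they are nonincreasing in $i$.

**Lemma D.1.** *Let $R$ be a fixed set of $(s+o(1))q\ell$ rows, with $s>0$, and let the query $j$ lie outside $R$. Put*

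$$\Gamma_v=\prod_{i\in R:\,y_i=v}\frac{qG_{ij}}k .$$

*Conditionally on all rows outside $R$, we have $\mathbb E\,\Gamma_v\le1$ for $v\ne y_j$, and $\ell^{-1}\log\Gamma_{y_j}\to sh'$ in probability.*

*Proof.* Condition also on the labels. The variables $G_{ij}-\mathbf 1\{y_i=y_j\}$ for $i\in R$ are independent with law $\mathrm{Bin}(k-1,1/q)$. This gives the first claim. The true label occurs $(s+o(1))\ell$ times in $R$ with high probability. The law of large numbers and the formula for $h'$ give the second claim. ∎

**Proof of Proposition 3.3, part 1.** Set aside $\lfloor\delta q\ell\rfloor$ labelled rows, with $\delta<a/2$ small. Consider the remaining system, with parameters $(a-\delta,c-\delta)$ and $L'$ labels. We first show that it has $\eta_{L'+1}=o(\ell)$.

If $c>c_{\rm rec}$, choose $\delta$ with $c-\delta>c_{\rm rec}$. By (5), $\sum_i\eta_i=o(q\ell^2)$, and monotonicity gives the claim.

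Otherwise $ch'<2$, and we choose $\delta$ with $(a-2\delta)+(c-\delta)>2c_{\rm vote}$. Let $L''=\lfloor(a-2\delta)q\ell\rfloor$. Apply Lemma C.1 in the remaining system to each class $B_{1,v}$, with $C=B_{1,v}\cap[L'']$. Its function $\Phi$ vanishes near $a-2\delta$. Summing over $v$ gives $\sum_{i>L''}\eta_i=o(q\ell^2)$, and monotonicity again gives the claim.

Put $\varepsilon=\delta h'/3$. At most $q^\varepsilon$ labels have posterior probability at least $q^{-\varepsilon}$ in the remaining system. By the claim and Markov's inequality, they include the true label with high probability.

Choose among them by the largest vote $\Gamma_v$ from the rows set aside. By Lemma D.1, with high probability the true vote exceeds $q^{2\varepsilon}$ and no wrong vote on the list does. ∎

**Proof of Proposition 3.3, part 2.** Adding unlabelled tokens can only help. By increasing $c$ slightly, we may assume

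$$a<a^*:=\min\{c,\ 2c_{\rm vote}-c\}.$$

Note that $a^*\le c_{\rm vote}$. Let $P_i$ be the posterior probability of the true value of $y_i$ given $(G,y_{<i})$. Put $Z_i=\ell^{-1}\log(qP_i)$. Then $\mathbb EZ_i=1-\eta_i/\ell$ is nonnegative and nondecreasing in $i$. By (5),

$$\frac1{q\ell}\sum_{i\le n}\mathbb EZ_i\longrightarrow\frac{c^2h'}2 . \tag{6}$$

*Step 1: lower bounds.* Let $i\sim sq\ell$ with $0<s<a^*$, and vote with the first $i-1$ rows. With high probability, the labels with $\Gamma_v\ge q^{sh'-\varepsilon}$ include $y_i$ and number at most $q^{1-sh'+2\varepsilon}$. In a list of that size, the labels of posterior probability at most $q^{sh'-1-3\varepsilon}$ have total mass at most $q^{-\varepsilon}$. Hence $\Pr(Z_i\le sh'-3\varepsilon)\to0$. Also $\Pr(Z_i\le-t)\le q^{-t}$ for every $t>0$. Together these give

$$\mathbb E(sh'-Z_i)_+\to0 . \tag{7}$$

If instead $a^*<s<c$, then $s+c>2c_{\rm vote}$. Part 1 and Fano's inequality give $\mathbb EZ_i\to1$.

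*Step 2: the lower bounds exhaust (6).* Either $a^*=c$ or $h'(a^*+c)/2=1$. In both cases

$$\int_0^{a^*}sh'\,ds+(c-a^*)=\frac{c^2h'}2 .$$

Suppose that $\limsup\mathbb EZ_{L+1}>ah'$. By monotonicity, along a subsequence $\mathbb EZ_i$ would exceed its lower bound by a constant on an interval of values of $s$ just above $a$. Fatou's lemma would then contradict (6). Combining this with (7) gives $\mathbb E|Z_{L+1}-ah'|\to0$.

*Step 3: accuracy.* A guess whose posterior probability is at most $q^{-\varepsilon}$ is correct with conditional probability at most $q^{-\varepsilon}$. Therefore

$$\mathrm{Acc}\le\Pr(Z_{L+1}>1-\varepsilon)+q^{-\varepsilon}.$$

The right side tends to 0 when $0<\varepsilon<1-ah'$. ∎

**Proof of Proposition 3.4, part 2.** By fixing the learner's randomness, we may assume that the list is a function of $(G,y)$. Let $C_e$ be a largest intersection of $B_e$ with a listed set. It is described by a list index and $O(\ell)$ further bits, so $H(C_e\mid G,y)=o(\ell^2)$.

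Apply Lemma C.2 with $\mathcal P=y$ and $w=\lfloor\varepsilon q\rfloor$. Evaluate its left side by Proposition 3.2 and let $\varepsilon\to0$. Every limit point of $\beta$ satisfies

$$ch'/2\ge1-\beta(1-ch'/2).$$

Since $ch'<2$, this forces $\beta\to1$. Equivalently, $k^{-1}\sum_e\mathbb E|C_e|=o(\ell)$. ∎

**Proof of Proposition 3.4, part 3.** Write $j=L+1$. Consider the reference law under which the $G_{ij}$, $i\le L$, are independent $\mathrm{Bin}(k-1,1/q)$ variables, independent of all labels. Under it, every predictor of the stated kind has accuracy $1/q$. The likelihood ratio of the true law to the reference law is

$$\prod_{i\le L:\,y_i=y_j}\frac{(q-1)G_{ij}}{k-G_{ij}},$$

read as infinite if a denominator vanishes. As in Lemma D.1, under the true law it is at most $q^{ah'+\varepsilon}$ with high probability. The true accuracy is thus at most $q^{ah'+\varepsilon-1}+o(1)$, which tends to 0 for small $\varepsilon$. ∎
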